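\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\bm{E}}
\newcommand{\Prob}{\bm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{On the stability of polynomial least squares in functional linear regression with stationary covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the slope of a functional linear model is estimated by least squares in a finite sub-space, the large sample limit of the estimator may diverge as the sub-space grows. We study this instability when the sub-spaces consist of polynomials and the covariate is a mean square continuous stationary process $X$ for which they are identifiable. We show that the limits can converge in $L^2$ for every slope only if the covariance is analytic. For a Mat\'ern process of smoothness $\nu$, the worst-case bias in dimension $d$ grows at least like $d^{\nu}$. Under a weak monotonicity condition on the spectral density we obtain an exact criterion: convergence holds for every slope if and only if $X$ is infinitely differentiable in mean square and $\bm{Var}[X^{(j+1)}]/\bm{Var}[X^{(j)}]=O(j)$. The squared exponential covariance lies on the boundary of the stable class.
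\end{abstract}

\noindent\textbf{Keywords:} Functional Regression, Asymptotic bias, Stationary processes, Legendre polynomials

\section{Introduction}

Spectra, temperature records and other signals are often used to explain a scalar outcome through the model
\begin{equation}\label{eq:model}
Y_i=\int_T X_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
The most direct way to fit it is to represent the curves in a sub-space $D_d$ of finite dimension $d$ and to apply least squares there (see \cite{RS}). Ghiglietti, Ieva, Paganoni and Aletti \cite{GIPA} point out that the resulting estimator tends to the projection of $\beta$ on $D_d$ plus a bias $\gamma^d$, caused by the correlation between the retained and the discarded parts of the curves. They illustrate this bias on spaces spanned by a few Legendre polynomials. They then show that $\|\gamma^d\|$ can be unbounded in $d$, using an example in which pairs of principal components are rotated and the eigenvalues are tuned to the angles.

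This leaves open whether the divergence occurs for the polynomial sub-spaces themselves, with the covariance models in ordinary use. We answer the question for stationary covariates. Polynomial least squares turns out to be unstable for every non-analytic covariance for which it is well defined, and for many analytic ones. Under a weak monotonicity condition on the spectral density, we identify the stable covariances exactly. For instance, the spectral density $\exp(-|x|^\alpha)$ gives a stable method if and only if $\alpha\ge2$.

In inverse problems, constructed examples of divergence go back to Seidman \cite{Seidman}, and the divergence can be arbitrarily fast \cite{ST}. Convergence for every $\beta$ is known to be equivalent to the boundedness of certain oblique projections; Kindermann \cite{Kind} reviews and extends the abstract forms of this condition. It is usually verified by matching an approximation inequality with an inverse inequality, following Natterer \cite{Natt}. This suits splines, but for polynomials the two inequalities have different orders in the Sobolev scale. In functional regression, boundedness is typically assumed, directly or through a link condition between the basis and the covariance \cite{CJ,JS}.

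Two other instabilities of polynomials are related to ours. The closest concerns their reconstruction from equally spaced Fourier samples \cite{HG,AHS}; we shall need a result of this kind for arbitrary real frequencies. The other is the growth of the uniform error in regression on a scalar covariate, recently studied in \cite{MS}. In the opposite direction, the eigenvectors of smooth kernel matrices become polynomials in the flat limit \cite{BU}, where the dimension is fixed and the kernel varies. To our knowledge, it has not been determined for which fixed stationary covariances the polynomial sub-spaces are stable.

Section~\ref{sec:model} contains the setting and the main results. Section~\ref{sec:finite} develops the tools in a sub-space of fixed dimension, and Section~\ref{sec:large} lets the dimension grow and completes the proofs. Three auxiliary lemmas are proved in Appendices~\ref{app:band}--\ref{app:seq}.

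\section{Model setting and main results}\label{sec:model}

Let $T=[-1,1]$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of real $L^2$ spaces with Lebesgue measure. In \eqref{eq:model}, $\beta\in L^2(T)$, and the errors are i.i.d., centered, square integrable and independent of the curves. The curves are i.i.d.\ copies of the restriction to $T$ of a centered, mean square continuous, weakly stationary process $X$. Its covariance function is
\[
\kappa(t)=\frac1{2\pi}\int_\R\cos(xt)\,d\mu(x),
\]
where the spectral measure $\mu$ is finite and symmetric. We put $\Gamma f(t)=\int_T\kappa(t-s)f(s)\,ds$ and $[f,g]=\langle\Gamma f,g\rangle$.

Let $L_j$ be the Legendre polynomial of degree $j$ with $L_j(1)=1$, and let $\varphi_j=\sqrt{j+1/2}\,L_j$. We consider the sub-spaces $D_d=\mathrm{span}\{\varphi_0,\dots,\varphi_{d-1}\}$, with orthogonal projections $P_d$. \emph{We assume throughout that every $D_d$ is identifiable} in the sense of \cite{GIPA}, that is, $[f,f]>0$ for every polynomial $f\neq0$. This holds whenever $\mu$ has a nonzero absolutely continuous part.

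By the strong law of large numbers, the least square estimator in $D_d$ satisfies
\[
\widehat\beta_n^{D_d}\ \stackrel{a.s.}{\longrightarrow}\ Q_d\beta=:P_d\beta+\gamma^d\qquad(n\to\infty),
\]
where $Q_d$ is the $[\cdot,\cdot]$-orthogonal projection on $D_d$. Let $\Lambda_d$ be its operator norm on $L^2(T)$. Then $\|I-Q_d\|=\Lambda_d$, and the worst-case bias is $\sup_{\|\beta\|\le1}\|\gamma^d\|=(\Lambda_d^2-1)^{1/2}$.

We call the method \emph{stable} if $\sup_d\Lambda_d<\infty$. In this case $\|Q_d\beta-\beta\|\le\Lambda_d\|\beta-P_d\beta\|\to0$ for every $\beta$. Otherwise, by the Banach--Steinhaus theorem, $\limsup_d\|\gamma^d\|=\infty$ for all $\beta$ in a dense $G_\delta$ subset of $L^2(T)$.

The results are expressed through the spectral moments and, when these are finite, their ratios:
\[
m_j=\int x^{2j}d\mu(x),\qquad R_j^2=\frac{m_{j+1}}{m_j}=\frac{\bm{Var}[X^{(j+1)}(0)]}{\bm{Var}[X^{(j)}(0)]}.
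\]
The sequence $R_j$ is nondecreasing by the Cauchy--Schwarz inequality. The first theorem needs no further assumption on $\mu$.

\begin{thm}\label{thm:analytic}
If the method is stable, then all $m_j$ are finite and $R_j=O(j)$. In particular, $\kappa$ is analytic in a strip around the real line.
\end{thm}

\begin{thm}\label{thm:matern}
If $\mu$ has a density bounded above and below by positive multiples of $(1+|x|)^{-2\nu-1}$, with $\nu>0$, then $\Lambda_d\ge c\,d^{\nu}$ for some $c>0$ and all $d$.
\end{thm}

For the exact criterion we use the following condition.
\begin{itemize}
\item[(M)] $\mu$ has an even density $w$, and $x^{-A}w(x)$ is nonincreasing on $(0,\infty)$ for some $A\ge0$.
\end{itemize}
It holds for every unimodal even density, and for every positive even $C^1$ density that is nonincreasing for large $x$.

\begin{thm}\label{thm:main}
Assume \textup{(M)}. The method is stable if and only if all $m_j$ are finite and
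\begin{equation}\label{eq:criterion}
R_j^2=O(j).
\end{equation}
Moreover, if all $m_j$ are finite and $R_j=o(j)$, there is a constant $C$ such that, for large $d$,
\begin{equation}\label{eq:upper}
\Lambda_d\le3\exp(CR_{2d}^2/d).
\end{equation}
\end{thm}

\begin{rem}
A change of time scale multiplies $R_j$ by a constant, so the criterion is the same on every compact interval. For $\kappa(t)=e^{-t^2/2}$ we have $R_j^2=2j+1$, the fastest order allowed. Band-limited processes satisfying (M) are stable. For $w(x)=\exp(-|x|^\alpha)$ we have $R_j^2\sim(2j/\alpha)^{2/\alpha}$, which gives the threshold $\alpha=2$. The rational quadratic covariances $(1+t^2)^{-a}$ are analytic and satisfy (M), yet they are unstable, since \eqref{eq:criterion} forces $\kappa$ to be entire. Theorem~\ref{thm:matern} covers the Mat\'ern family, including the Ornstein--Uhlenbeck process ($\nu=1/2$).
\end{rem}

\begin{rem}
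Stability also matters when $d$ grows with $n$. For fixed $d$ we can write $\widehat\beta_n^{D_d}=\widehat Q_n\beta+\zeta_n$, where $\|\widehat Q_n-Q_d\|$ and $\|\zeta_n\|$ tend to zero a.s.\ and do not depend on $\beta$. In the stable case, a diagonal argument therefore gives one sequence $d_n\to\infty$ along which the estimator is consistent for every $\beta$.

Conversely, let the curves and the errors be Gaussian and let $n\ge d$. The residuals $Y_i-\langle X_i,Q_d\beta\rangle$ are then symmetric and independent of the $P_dX_i$, so $\widehat\beta_n^{D_d}-Q_d\beta$ is symmetric. Hence $\|\widehat\beta_n^{D_d}-\beta\|\ge\|Q_d\beta-\beta\|$ with probability at least $1/2$. In the Gaussian Mat\'ern model, \emph{every} deterministic choice of $d_n\to\infty$, $d_n\le n$, is thus inconsistent for a residual set of slopes.
\end{rem}

These results concern the $L^2$ error for arbitrary slopes. They do not exclude good prediction, or convergence for sufficiently smooth slopes. We do not claim that the exponent in Theorem~\ref{thm:matern} is optimal, and we do not obtain an exact criterion without (M).

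\section{Properties of the least square limit in finite sub-spaces}\label{sec:finite}

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on $\mu$ and on other fixed parameters, but not on degrees or dimensions.

We use a real version of the Fourier transform. Let $c_x(t)=(2\pi)^{-1/2}(\cos xt+\sin xt)$, so that $\|c_x\|^2=1/\pi$, and let $\wt f(x)=\langle f,c_x\rangle$. The map $f\mapsto\wt f$ is an isometry onto the Paley--Wiener space $PW$ of entire functions of exponential type at most $1$ that are real and square integrable on $\R$. By the symmetry of $\mu$,
\[
[f,g]=\int\wt f\,\wt g\,d\mu,\qquad \Gamma f(t)=\int\wt f(x)c_x(t)\,d\mu(x).
\]
Up to sign, $\wt\varphi_j$ equals $B_j=\sqrt{(2j+1)/\pi}\;\mathsf j_j$, where $\mathsf j_j$ is the spherical Bessel function. Thus $\wt D_d=\mathrm{span}\{B_0,\dots,B_{d-1}\}$, and its orthogonal complement $Z_d$ in $PW$ consists of the functions with a zero of order at least $d$ at the origin. The Bessel recurrence reads
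\begin{equation}\label{eq:rec}
B_j(x)/x=v_jB_{j-1}(x)+v_{j+1}B_{j+1}(x),\qquad v_j=(4j^2-1)^{-1/2},\quad j\ge1.
\end{equation}
We also have
\begin{equation}\label{eq:cx}
\|(I-P_d)c_x\|\le\min\{1,|x|^d/d!\},\qquad \|P_dc_x\|\le2d/|x|.
\end{equation}
The first bound follows from Taylor's formula. The second is trivial for $|x|\le2d$. For $y=x\,\mathsf j_j(x)$, Bessel's equation shows that $y'^2+(1-j(j+1)/x^2)y^2$ is nondecreasing on $(0,\infty)$, with limit $1$. So $y^2\le4/3$ when $j<d$ and $|x|>2d$, and it remains to sum $B_j(x)^2$ over $j<d$.

\subsection{Innovations and their values at the endpoint}

Orthogonalizing the Legendre scores of $X$ leads to the quantities
\[
g_j=\varphi_j-Q_j\varphi_j,\qquad s_j=[g_j,g_j],\qquad q_j=g_j/\sqrt{s_j},\qquad h_j=\Gamma g_j/s_j,
\]
with $Q_0=0$. The functions $g_j$ and $h_j$ have the parity of $j$, they are biorthogonal, and $Q_df=\sum_{j<d}\langle f,h_j\rangle g_j$. It follows that $g_{j+1}=(I-Q_j)\varphi_{j+1}$, $h_j=Q_{j+1}^*\varphi_j$ and $\langle g_j,\varphi_j\rangle=\langle h_j,\varphi_j\rangle=1$. Hence, with $\Lambda_0=1$,
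\begin{equation}\label{eq:norms}
1\le\|g_j\|,\ \|g_{j+1}\|\le\Lambda_j,\qquad 1\le\|h_j\|\le\Lambda_{j+1}.
\end{equation}
The variance of $X$ left unexplained by its first $d$ scores is
\begin{equation}\label{eq:tau}
\tau_d:=\sum_i[(I-Q_d)\varphi_i,(I-Q_d)\varphi_i]=\int\|(I-Q_d^*)c_x\|^2d\mu(x)=\sum_{j\ge d}s_j\|h_j\|^2.
\end{equation}
Replacing $Q_d$ by $P_d$ can only increase the first sum, so \eqref{eq:cx} gives
\begin{equation}\label{eq:tau-upper}
\tau_d\le(e/d)^{2l}m_l,\qquad 0\le l\le d.
\end{equation}

Stationarity ties the variances $s_j$ to the endpoint values
\[
a_j=g_j(1),\qquad b_j=\Gamma g_j(1).
\]
The underlying fact, that a convolution on an interval commutes with differentiation up to boundary terms, is classical (see \cite{Sakh}).

\begin{lem}\label{lem:green}
For every $j\ge0$,
\begin{equation}\label{eq:green}
\tfrac12\sqrt{(2j+1)(2j+3)}\;s_j=a_{j+1}b_j+a_jb_{j+1}.
\end{equation}
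Under \textup{(M)}, there is $C_0$ such that $s_j\le e^{C_0/j}s_{j-1}$ for all $j\ge1$.
\end{lem}

\begin{proof}
For polynomials $f,g$ of opposite parity, integration by parts gives
\[
[f',g]+[f,g']=2f(1)\Gamma g(1)+2g(1)\Gamma f(1).
\]
This is immediate for smooth even $\kappa$, and follows in general by uniform approximation. Take $f=g_{j+1}$ and $g=g_j$. Then $[f,g']=0$ and $f'-\sqrt{(2j+1)(2j+3)}\,g_j\in D_j$, which proves \eqref{eq:green}.

Under (M), consider
\[
\phi(\lambda)=\int\wt g_j(x)^2w(x/\lambda)\,dx=\frac1\lambda\int_{-\lambda}^{\lambda}\!\int_{-\lambda}^{\lambda}\kappa(s-t)g_j(s/\lambda)g_j(t/\lambda)\,ds\,dt.
\]
The first expression shows that $\lambda^A\phi(\lambda)$ is nondecreasing. Since $[tg_j',g_j]=js_j$, the second gives $\phi'(1)=4a_jb_j-(2j+1)s_j$. Therefore $4a_jb_j\ge(2j+1-A)s_j$. The square of the right side of \eqref{eq:green} is at least $4a_jb_ja_{j+1}b_{j+1}$, so for $2j+1>A$,
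\[
\frac{s_{j+1}}{s_j}\le\frac{(2j+1)(2j+3)}{(2j+1-A)(2j+3-A)}.
\]
The finitely many remaining indices are absorbed in $C_0$.
\end{proof}

The numbers $b_j$ are small, because polynomial scores predict the endpoint value $X(1)$ very well. To quantify this, let
\[
\psi_k(x)=\Big(\frac{x^2}{x^2+k^2}\Big)^k,
\]
which is nonincreasing in $k$.

\begin{lem}\label{lem:b}
\textup{(a)} If $1\le k\le j/22$, then $|b_j|\le Cj^{-1}\|g_j\|\int\psi_k\,d\mu$.

\textup{(b)} For a fixed integer $p\ge1$ and large $j$, $|b_j|\le Cj^{-1}\|g_j\|\int\min\{1,|x|/j^2\}^p\,d\mu$.
\end{lem}

\begin{proof}
Suppose that $\omega(x)-c_x(1)$ belongs to $\wt D_j$. Then $b_j=\int\omega\,\wt g_j\,d\mu$, and by \eqref{eq:cx},
\begin{equation}\label{eq:omega}
|b_j|\le2(j+1)\|g_j\|\int|\omega(x)/x|\,d\mu(x).
\end{equation}
If $U$ is a polynomial with $U(1)=1$ and $U(-1)=0$, integration by parts gives $x\wt U(-x)=c_x(1)-\wt{U'}(x)$. We build $U$ from
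\[
u_l=\frac2{l^2}\sum_{i<l}\varphi_i(1)\varphi_i=\frac{L_{l-1}-L_l}{l(1-t)},\qquad u_l(1)=1,\quad\|u_l\|^2=\frac2{l^2}.
\]

(a) We may assume $k=\lfloor j/22\rfloor$. Take $U=\frac12(1+t)u_{4k}^2L_{12k}$. It belongs to $D_{20k}$, is orthogonal to $D_{4k}$, and has $\int|U|\le k^{-2}$. Thus $|\wt U(x)|\le k^{-2}\min\{1,(e|x|/4k)^{4k}\}$. Set
\[
\omega(x)=(1-k^2/x^2)^k\,x\,\wt U(-x).
\]
Expanding the first factor and using \eqref{eq:rec}, we see that $\omega(x)-c_x(1)\in\wt D_{22k}$. For $|x|\ge k$ we have $(1-k^2/x^2)^k\le\psi_k(x)$. For $|x|<k$,
\[
|1-k^2/x^2|^k\,(e|x|/4k)^{4k}\le(x^2/2k^2)^k\le\psi_k(x).
\]
So $|\omega(x)/x|\le k^{-2}\psi_k(x)$, and \eqref{eq:omega} applies.

(b) By Laplace's formula, $L_l(t)$ is the average over $\theta$ of $z^l$, where $z=t+i\sqrt{1-t^2}\cos\theta$. Since $|z|\le1$ and $|1-z|^2\le2(1-t)$, we get $u_l(t)^2\le\min\{1,2/(l^2(1-t))\}$. Take $l=\lfloor j/(4p+9)\rfloor$ and $U=\frac12(1+t)u_l^{2p+4}L_{(2p+5)l}$. This polynomial has degree at most $j$, is orthogonal to $D_p$, and satisfies
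\[
\int|U|\le Cj^{-2},\qquad\int(1-t)^p|U|\le Cj^{-2p-2}.
\]
Taylor's formula at $t=1$ gives $|\wt U(x)|\le Cj^{-2}\min\{1,|x|/j^2\}^p$. Now use \eqref{eq:omega} with $\omega(x)=x\wt U(-x)$.
\end{proof}

\subsection{Least squares as an average of interpolations}

Let $\xi=(\xi_1,\dots,\xi_d)\in\R^d$ be such that $\Delta(\xi):=\det[\wt q_{j-1}(\xi_i)]_{i,j=1}^d\ne0$. We denote by $Q_\xi f$ the element of $D_d$ whose transform agrees with $\wt f$ at $\xi_1,\dots,\xi_d$. The projection $Q_\xi$ does not depend on $\mu$. By Andr\'eief's identity
\[
\frac1{d!}\int\det[F_j(\xi_i)]\det[G_j(\xi_i)]\,d\mu^{\otimes d}=\det\Big[\int F_iG_j\,d\mu\Big],
\]
the measure $\Delta^2\,d\mu^{\otimes d}/d!$ is a probability. From now on $\Prob$ and $\E$ refer to frequencies $\xi$ with this law. The same identity gives, for bounded $\phi$,
\begin{equation}\label{eq:dpp}
\E\prod_i\phi(\xi_i)=\det\Big[\int\phi\,\wt q_i\wt q_j\,d\mu\Big]_{i,j<d},\qquad \E\sum_i\phi(\xi_i)=\sum_{j<d}\int\phi\,\wt q_j^{\,2}d\mu.
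\end{equation}
The next lemma is the known unbiasedness and variance property of volume sampling (see \cite{DWH} and the references therein), applied in the frequency domain.

\begin{lem}\label{lem:volume}
We have $\E Q_\xi=Q_d$ and $\E\|Q_\xi-Q_d\|^2\le V_d:=\tau_d\sum_{j<d}\|q_j\|^2$.
\end{lem}

\begin{proof}
Put $r=f-Q_df$. By Cramer's rule, $(Q_\xi-Q_d)f=Q_\xi r=\sum_{j<d}(\Delta_j/\Delta)q_j$, where $\Delta_j$ is $\Delta$ with $\wt q_j$ replaced by $\wt r$. Since $[r,q_j]=0$, Andr\'eief's identity shows that $\Delta_j\Delta$ and $\Delta_i\Delta_j$ have integrals $0$ and $\delta_{ij}[r,r]$ with respect to $\mu^{\otimes d}/d!$. Hence $\E Q_\xi r=0$ and $\E\|Q_\xi r\|^2\le[r,r]\sum_{j<d}\|q_j\|^2$. Summing over $f=\varphi_0,\varphi_1,\dots$ bounds the Hilbert--Schmidt norm, and so the operator norm.
\end{proof}

\subsection{The norm of the interpolation operator}

\begin{lem}\label{lem:interp}
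\textup{(a)} As $d\to\infty$, uniformly over $\xi$ with $\Delta(\xi)\neq0$ and $\max_i|\xi_i|\le d/20$,
\[
\|Q_\xi\|\le(1+o(1))\exp\Big(\frac8d\Big|\sum_i\xi_i\Big|+\frac{32}{d^2}\sum_i\xi_i^2\Big).
\]

\textup{(b)} For every $\Lambda\ge1$ there are $C$ and $d_0$ such that $d\ge d_0$ and $\|Q_\xi\|\le\Lambda$ imply $\sum_i\xi_i^2\le Cd^2$.
\end{lem}

\begin{proof}
We let the operators act on $PW$, and put $\chi(x)=\prod_i(1-\xi_i/x)$. The kernel $\mathcal N$ of $Q_\xi$ consists of the functions vanishing at the distinct points $\xi_i$. Hence $F\mapsto F/\chi$ is a bijection from $\mathcal N$ onto $Z_d$.

(a) Call $2\delta$ the exponent in the statement; then $\delta\le0.24\,d$. Let $Z\in Z_d$ have norm one, and let $F=\chi Z$. For $|x|>d/4$ we have $e^{-\delta}\le\chi(x)\le e^\delta$. For $|x|\le d/4$, \eqref{eq:cx} bounds both $|Z(x)|$ and $|F(x)|$ by $(0.3\,d)^d/d!\le e^{-0.2d}$. Therefore
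\[
\|(I-P_d)F\|\ge\langle F,Z\rangle\ge e^{-\delta}-de^{-0.4d},\qquad\|F\|^2\le e^{2\delta}+de^{-0.4d}.
\]
So $\|F\|\le(1+o(1))e^{2\delta}\|(I-P_d)F\|$ on $\mathcal N$. Since $(I-P_d)(I-Q_\xi)=I-P_d$, this bounds $\|I-Q_\xi\|=\|Q_\xi\|$.

(b) First, $\wt c_{\xi_i}=Q_\xi^*\wt c_{\xi_i}=Q_\xi^*P_d\wt c_{\xi_i}$, so \eqref{eq:cx} gives $|\xi_i|\le4\Lambda d$.

We next derive an identity of Christoffel--Darboux type. Define
\[
G=(I-Q_\xi)B_d,\qquad H=Q_\xi^*B_{d-1},\qquad W_y=(I-Q_\xi)\wt c_y,\qquad M_y=W_y/\chi.
\]
The functions $G\in B_d+\wt D_d$ and $H\in B_{d-1}+Z_d$ have norm at most $\Lambda$. Moreover $G,W_y\in\mathcal N$, $H\perp\mathcal N$, and $\langle W_y,Z\rangle=Z(y)$ for $Z\in Z_d$. Let $|x|,|y|>4\Lambda d$. Then $M_x(y)=\int W_xW_y/\chi$ is symmetric in $x$ and $y$, and
\[
\langle M_x,B_d\rangle=\langle M_x,G\rangle=\langle W_x,G/\chi\rangle=G(x)/\chi(x).
\]
By \eqref{eq:rec}, the function $z\mapsto M_x(z)/z-v_dG(x)H(z)/\chi(x)$ therefore belongs to $Z_d$. Its inner product with $W_y$ gives
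\[
\int\frac{W_x(z)W_y(z)}{z\,\chi(z)}\,dz=\frac{M_x(y)}y-v_d\frac{G(x)H(y)}{\chi(x)}.
\]
The left side is symmetric in $x$ and $y$. Exchanging them and subtracting, we obtain
\begin{equation}\label{eq:CD}
\frac{\chi(x)}{\chi(y)}H(x)G(y)=G(x)H(y)+\frac1{v_d}\Big(\frac1x-\frac1y\Big)W_y(x).
\end{equation}
Now $W_y(x)$ is the integral kernel of $I-Q_\xi$ composed with the orthogonal projection of $L^2(\R)$ on $PW$. Since $1/v_d\le2d$, the right side of \eqref{eq:CD} is the kernel of an operator of norm at most $2\Lambda^2$ on $L^2(\{|x|>4\Lambda d\})$. The left side has rank one. So for any intervals $I,I'\subset(0,u_0)$, where $u_0=1/(8\Lambda)$,
\begin{equation}\label{eq:rankone}
\int_{d/x\in I}\chi^2H^2\,dx\ \int_{d/y\in I'}\chi^{-2}G^2\,dy\le4\Lambda^4.
\end{equation}

Reflecting the frequencies does not change $\|Q_\xi\|$, so we may assume $\sum_i\xi_i\ge0$. Put $S=d^{-2}\sum_i\xi_i^2$ and $\ell(u)=\log\chi(d/u)=\sum_i\log(1-u\xi_i/d)$. Then $\ell'(0)\le0$ and $\ell''\le-4S/9$ on $[0,u_0]$. Thus $\ell$ is nonincreasing there, and
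\[
\ell(u_0/3)-\ell(2u_0/3)\ge\tfrac2{27}u_0^2S.
\]
Take $I=(0,u_0/3)$ and $I'=(2u_0/3,u_0)$. By Lemma~\ref{lem:band}, for large $d$ the integrals of $H^2$ and $G^2$ over the sets in \eqref{eq:rankone} are at least a constant $c=c(\Lambda)>0$. Hence $c^2\exp(4u_0^2S/27)\le4\Lambda^4$, which bounds $S$.
\end{proof}

\section{Behavior in sub-spaces of large dimension}\label{sec:large}

\subsection{Instability for covariates that are not analytic}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $\Lambda=\sup_d\Lambda_d<\infty$. The sequence $(h_j)$ is basic, since its partial sum operators are the $Q_d^*$, and $1\le\|h_j\|\le\Lambda$. We use the theorem of Gurarii and Gurarii \cite{GG} (see also \cite{James}): for a basic sequence in a Hilbert space with norms bounded above and below, there are $r\in(1,\infty)$ and $C$ such that $(\sum|\alpha_j|^r)^{1/r}\le C\|\sum\alpha_jh_j\|$ for all finite sums. The function
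\[
\sum_{j<d}a_jh_j=Q_d^*\sum_{j<d}\varphi_j(1)\varphi_j
\]
has norm at most $\Lambda d$. By H\"older's inequality $\sum_{j<d}|a_j|\le Cd^{2-1/r}$, and so $\sum_{j\ge1}|a_j|/j^2<\infty$. Combining \eqref{eq:tau}, \eqref{eq:green} and Lemma~\ref{lem:b}(a), we get, as $k\to\infty$,
\[
\tau_{22k}\le C\sum_{j\ge22k}\frac{|a_j|+|a_{j+1}|}{j^2}\int\psi_k\,d\mu=o(1)\int\psi_k\,d\mu.
\]

On the other hand, $\|Q_d^*c_x\|=\|Q_d^*P_dc_x\|\le2\Lambda d/|x|$. By \eqref{eq:tau} there is thus a constant $K\ge1$ with $\mu(|x|>Kk)\le C\tau_{22k}$. For large $k$ it follows that $\mu(|x|>Kk)\le\frac12\int\psi_k\,d\mu$. Since $\psi_k\le1$, the part of this integral over $|x|>Kk$ can be moved to the left. With $\theta=K^2/(K^2+1)$, this gives
\begin{equation}\label{eq:tail}
\mu(|x|>Kk)\le\int_{|x|\le Kk}\psi_k\,d\mu\le\theta^{k-j}k^{-2j}m_j,\qquad0\le j\le k.
\end{equation}
The case $j=0$ shows that $\mu$ has exponential tails, so all moments are finite and $\kappa$ is analytic in a strip. For large $k_0\ge j$, summing \eqref{eq:tail} over the sets $Kk<|x|\le K(k+1)$ yields
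\[
m_{j+1}\le m_j\Big(K^2k_0^2+(4K^2/\theta)^{j+1}\sum_{k\ge k_0}k^2\theta^k\Big).
\]
If $k_0$ is a sufficiently large fixed multiple of $j+1$, the second term in parentheses is bounded. Hence $R_j=O(j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Call $w$ the density, fix an integer $p>2\nu+1$, and let $F=(2d/x)^pB_{d+p}$. By \eqref{eq:rec}, $\|F\|\le C$ and $F\in(1+o(1))B_d+Z_{d+1}$. Therefore
\[
1-o(1)\le\langle\wt g_d,F\rangle^2\le s_d\int F^2/w\le Cs_d\,d^{2\nu+1}\big(\|F\|^2+\|B_{d+p}\|^2\big),
\]
where we have split the integral at $|x|=2d$. So $d\,s_d\ge c\,d^{-2\nu}$ for large $d$. We also have $|a_j|\le(j+1)\|g_j\|$ and, by Lemma~\ref{lem:b}(b), $|b_j|\le C\|g_j\|j^{-4\nu-1}$. Now \eqref{eq:green} and \eqref{eq:norms} give $d\,s_d\le C\Lambda_d^2d^{-4\nu}$. This proves the claim for large $d$, and $\Lambda_d\ge1$ covers the rest.
\end{proof}

\subsection{Sufficiency of the moment condition}

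We prove \eqref{eq:upper}, which contains the sufficiency part of Theorem~\ref{thm:main}. Assume (M) and $R_j=o(j)$. By \eqref{eq:tau-upper} with $l=d$ and Lemma~\ref{lem:growth}(b), $V_d\le C^d$.

Let $\rho=\lambda R_{2d}$, with a constant $\lambda\ge2$, and let $\Omega$ be the event $\{\max_i|\xi_i|\le\rho\}$. By \eqref{eq:dpp} and Lemma~\ref{lem:growth}(a),
\[
\Prob(\Omega^c)\le\sum_{j<d}\int_{|x|>\rho}\wt q_j^{\,2}d\mu\le C^d\rho^{-2d}\frac{m_{2d}}{m_d}\le C^d\lambda^{-2d},
\]
with $C$ independent of $\lambda$. Fix $\lambda$ so large that $(1+V_d)\Prob(\Omega^c)\to0$. By Lemma~\ref{lem:volume},
\[
\Prob(\Omega)\,Q_d=\E[Q_\xi\ind_\Omega]+\E[(Q_\xi-Q_d)\ind_{\Omega^c}],
\]
and the last term has norm at most $(V_d\Prob(\Omega^c))^{1/2}\to0$. Since $\rho=o(d)$, Lemma~\ref{lem:interp}(a) applies on $\Omega$, and
\[
\Lambda_d\le(1+o(1))\,e^{32\rho^2/d}\sum_{\pm}\E\Big[e^{\pm8\sum_i\xi_i/d}\,\ind_\Omega\Big]+o(1).
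\]
We apply Hadamard's inequality to the determinant in \eqref{eq:dpp}. As $\wt q_j^{\,2}d\mu$ is a symmetric probability, each of the two expectations is at most $\cosh(8\rho/d)^d\le e^{32\rho^2/d}$. Hence $\Lambda_d\le3e^{64\rho^2/d}$ for large $d$. \qed

\subsection{Necessity of the moment condition}

Assume (M) and stability. By Theorem~\ref{thm:analytic}, all moments are finite and $R_j=O(j)$. We improve this to \eqref{eq:criterion} in three steps.

\medskip
\emph{Step 1: dimensions at which interpolation is close to least squares.}
Lemma~\ref{lem:growth}(b) applied to $g_N$ gives $m_N\le(CN)^{2N}s_N$. By \eqref{eq:tau} and \eqref{eq:tau-upper}, a sufficiently large integer $K$ satisfies
\[
\sum_{j\ge KN}s_j\le\tau_{KN}\le(eC/K)^{2N}s_N\le e^{-N}s_N\qquad\text{for all }N\ge1.
\]
Together with Lemma~\ref{lem:green}, this verifies the hypotheses of Lemma~\ref{lem:seq}. So for each large $N$ there is $d\in(N,KN]$ with
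\[
V_d\le\sup_j\Lambda_j^4\ \sum_{j\ge d}s_j\ \sum_{j<d}s_j^{-1}\le C.
\]
We work with such a $d$.

\medskip
\emph{Step 2: most frequencies are $O(\sqrt d)$.}
By Lemma~\ref{lem:volume} and Markov's inequality, $\|Q_\xi\|\le C$ with probability at least $0.99$. On this event Lemma~\ref{lem:interp}(b) gives $\sum_i\xi_i^2\le C_1d^2$, so at most $d/100$ of the $|\xi_i|$ exceed $\rho:=10\sqrt{C_1d}$. By \eqref{eq:dpp},
\[
\sum_{j<d}\int_{|x|>\rho}\wt q_j^{\,2}d\mu\le d/50.
\]
The left side is the trace of the form $F\mapsto\int_{|x|>\rho}F^2d\mu$ on $\wt D_d\subset L^2(\mu)$. Let $k=\lfloor d/5\rfloor$. By \eqref{eq:rec}, the functions $\Pi(x)x^{1-k}B_{4k}(x)$, with $\Pi$ a polynomial of degree less than $k$, form a $k$-dimensional sub-space of $\wt D_d$. Since $k\ge d/25$, this sub-space contains some $F\neq0$ with
\begin{equation}\label{eq:half}
\int_{|x|>\rho}F^2d\mu\le\int_{|x|\le\rho}F^2d\mu.
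\end{equation}

\medskip
\emph{Step 3: return to the moments.}
After rescaling $\Pi$, write $F=x^{3k+1}\Pi J$, where $J$ is the multiple of $x^{-4k}B_{4k}$ with $J(0)=1$. By classical properties of Bessel functions, $|J|\le1$ on $\R$ and $J(x)=\prod_i(1-x^2/z_i^2)$, where $z_i>4k$ and $\sum_iz_i^{-2}=1/(16k+6)$. In particular $J\ge e^{-k}$ on $[-k,k]$.

For large $d$ we have $2\rho\le k$. Let $2\rho\le y\le k$. By (M), $w\ge2^{-A}w(y)$ on $[y/2,y]$. The standard growth bound for polynomials gives $\int_{y/2}^y\Pi^2\ge C^{-k}y\max_{[-y,y]}\Pi^2$. We restrict the left side of \eqref{eq:half} to $[y/2,y]$, and bound the right side by $\rho^{4k+2}m_k\max_{[-y,y]}\Pi^2$. This gives
\begin{equation}\label{eq:wbound}
w(y)\,y^{6k+3}\le C^k\rho^{4k+2}m_k.
\end{equation}

Since $R_j=O(j)$, there is a constant $K'\ge1$ such that
\[
\int_{|y|>K'k}y^{2k+2}d\mu\le\frac{m_{k+2}}{(K'k)^2}\le\frac{m_{k+1}}2.
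\]
By (M), the bound \eqref{eq:wbound} extends to $2\rho\le y\le K'k$ with a larger $C$. For a sufficiently large constant $\lambda\ge2$ it yields
\[
\int_{\lambda\rho<|y|\le K'k}y^{2k+2}d\mu\le C^k\lambda^{-4k}\rho^2m_k\le\rho^2m_k.
\]
The range $|y|\le\lambda\rho$ contributes at most $\lambda^2\rho^2m_k$ to $m_{k+1}$. Adding the three parts, we find $R_k^2\le2(\lambda^2+1)\rho^2\le Cd$.

Finally, given a large $j$, take $N=5j$. Then $j\le k$ and $d\le5Kj$, so $R_j^2\le R_k^2\le Cj$. This completes the proof of Theorem~\ref{thm:main}. \qed

\appendix

\section{Mass of one-sided Bessel expansions in a frequency band}\label{app:band}

\begin{lem}\label{lem:band}
Let $I\subset(0,1)$ be a nonempty open interval and let $\Lambda\ge1$. There are $c>0$ and $d_0$ with the following property. If $d\ge d_0$, $\|F\|\le\Lambda$, and $F$ belongs to $B_d+\wt D_d$ or to $B_{d-1}+Z_d$, then $\int_{d/x\in I}F^2dx\ge c$.
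\end{lem}

\begin{proof}
Otherwise the integrals tend to zero along a sequence of such functions $F_d$, with $d\to\infty$. Passing to a subsequence, the limits $\alpha_k=\lim\langle F_d,B_{d+k}\rangle$ exist for all $k\in\mathbb Z$. They form a nonzero $\ell^2$ sequence that vanishes on a half-line. By the F.\ and M.\ Riesz theorem, $\alpha(\theta)=\sum_k\alpha_ke^{ik\theta}$ is nonzero almost everywhere.

For fixed $k$, \eqref{eq:rec} gives $(d/x)B_{d+k}=(\frac12+o(1))B_{d+k-1}+(\frac12+o(1))B_{d+k+1}$. Hence, for every polynomial $\phi$,
\begin{align*}
\int\phi(d/x)B_{d+k}^2\,dx&\to\frac1{2\pi}\int_{-\pi}^\pi\phi(\cos\theta)\,d\theta,\\
\int\phi(d/x)F_dB_{d+k}\,dx&\to\frac1{2\pi}\int_{-\pi}^\pi\phi(\cos\theta)\alpha(\theta)e^{-ik\theta}d\theta.
\end{align*}
By the method of moments, the first limit holds for all continuous $\phi$ of polynomial growth. Let $\phi$ be continuous with support in $I$, and apply it to $(\phi-\phi_0)^2$, where $\phi_0$ is a polynomial close to $\phi$ on $[-1,1]$. The Cauchy--Schwarz inequality then shows that the second limit also holds for $\phi$. Its left side tends to zero by assumption. So all Fourier coefficients of $\phi(\cos\theta)\alpha(\theta)$ vanish, which is a contradiction when $\phi\ne0$.
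\end{proof}

\section{Growth estimates for transforms of polynomials}\label{app:growth}

We use the Tur\'an--Nazarov inequality \cite{Naz}: if $p$ is a linear combination of $l$ exponentials $e^{i\lambda x}$ with real $\lambda$, $I$ is an interval and $E\subset I$ has positive measure, then $\sup_I|p|\le(C|I|/|E|)^{l-1}\sup_E|p|$, with $C$ absolute.

\begin{lem}\label{lem:growth}
Assume \textup{(M)} and that all $m_j$ are finite. Let $f$ be a polynomial of degree at most $d$, where $d\ge1$.

\textup{(a)} For $|x|\ge2R_d$ we have $\wt f(x)^2\le C^dx^{2d}\,[f,f]/m_d$.

\textup{(b)} If $R_j=O(j)$, then $\|f\|^2\le(Cd)^{2d}\,[f,f]/m_d$.
\end{lem}

\begin{proof}
Integration by parts gives
\begin{equation}\label{eq:parts}
\int_Tf(t)e^{ixt}dt=e^{-ix}\Phi_-(d/x)-e^{ix}\Phi_+(d/x),\qquad\Phi_\pm(u)=\sum_{j\le d}f^{(j)}(\pm1)(iu/d)^{j+1}.
\end{equation}

(a) By (M), $\mu=\int\pi_r\,d\eta(r)$ for a finite measure $\eta$ on $(0,\infty)$, where $\pi_r$ is the probability with density proportional to $|x|^A$ on $[-r,r]$. By Markov's inequality, the set $E=\{y\in[-r,r]:\wt f(y)^2\le2\int\wt f^{\,2}d\pi_r\}$ has length at least $r/(A+1)$.

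By \eqref{eq:parts}, $x^{d+1}\wt f(x)$ is a combination of the functions $x^je^{\pm ix}$, $j\le d$. It is therefore a locally uniform limit of combinations of $2d+2$ exponentials with real frequencies. The Tur\'an--Nazarov inequality on $[-|x|,|x|]$ gives
\[
r^{2d}\wt f(x)^2\le C^dx^{2d}\int\wt f^{\,2}d\pi_r,\qquad0<r\le|x|.
\]
The moments $\eta_j=\int r^{2j}d\eta$ equal $m_j(2j+A+1)/(A+1)$. Thus $\eta_{d+1}\le\frac53R_d^2\eta_d$, and for $|x|\ge2R_d$,
\[
\int_{r\le|x|}r^{2d}d\eta\ge\eta_d-\eta_{d+1}/x^2\ge m_d/2.
\]
Integrating the previous inequality with respect to $\eta$ over $r\le|x|$ proves (a).

(b) Put $\epsilon=d^d([f,f]/m_d)^{1/2}$, and fix an integer $K$ with $\pi Kd\ge2R_d$ for all $d\ge1$. By (a), the modulus of \eqref{eq:parts} is at most $C^d\epsilon$ at the points $x=\pi l$ and $x=\pi(l+\frac12)$, for $Kd\le l\le Kd+d+1$. So each of the polynomials $\Phi_+\pm\Phi_-$, of degree at most $d+1$, is bounded by $C^d\epsilon$ at $d+2$ points of $[0,1]$ with spacing at least $c/d$.

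In Lagrange's interpolation formula the denominators are at least $(c/d)^{d+1}j!\,(d+1-j)!\ge C^{-d}$. Hence the coefficients of $\Phi_+$ are at most $C^d\epsilon$, that is, $|f^{(j)}(1)|\le C^dd^{j+1}\epsilon$. Taylor's formula at $t=1$ gives $\sup_T|f|\le C^dde^{2d}\epsilon$, and (b) follows.
\end{proof}

\section{A property of almost decreasing sequences}\label{app:seq}

\begin{lem}\label{lem:seq}
Let $s_j>0$ satisfy $s_j\le e^{C_0/j}s_{j-1}$ for $j\ge1$, where $C_0\ge0$. Suppose that, for an integer $K\ge2$, $\sum_{j\ge KN}s_j\le e^{-N}s_N$ for all $N\ge1$. Then for each large $N$ there is $d\in(N,KN]$ such that
\[
\sum_{j\ge d}s_j\ \sum_{j<d}s_j^{-1}\le16K^2.
\]
\end{lem}

\begin{proof}
Put $t_d=\log(s_{d-1}/s_d)$, $x_d=s_d^{-1}\sum_{j\ge d}s_j$ and $y_d=s_d\sum_{j\le d}s_j^{-1}$. The product in the statement is $x_dy_{d-1}e^{-t_d}$, and
\[
t_d\ge-C_0/d,\qquad x_{d-1}=1+e^{-t_d}x_d,\qquad y_d=1+e^{-t_d}y_{d-1}.
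\]
Let $\ell(z)=\max\{0,\log(z/4K)\}$. Then $\ell(1+z)\le\ell(z)+1/(4K)$. The difference $\ell(z)-\ell(e^{-t}z)$ equals $\min\{t,\ell(z)\}$ for $t\ge0$, and is at least $t$ for $t<0$.

If the claimed inequality fails at $d$, then $t_d\le\ell(x_d)+\ell(y_{d-1})$. Considering the two signs of $t_d$ separately, we deduce
\[
t_d\le\ell(x_d)-\ell(x_{d-1})+\ell(y_{d-1})-\ell(y_d)+\frac1{2K}+\frac{C_0}d.
\]
If it fails for all $d\in(N,KN]$, summation gives
\[
\log(s_N/s_{KN})\le\log x_{KN}+\log y_N+N/2+C_0\log K.
\]
By hypothesis, $\log(s_N/s_{KN})-\log x_{KN}\ge N$ and $y_N\le(N+1)(eN)^{C_0}$. This is impossible for large $N$.
\end{proof}

\end{document}
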